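# Sharp Depth Laws for the Transport Term of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport bounds for node classification depend on the Wasserstein distance between the training and test embeddings of each class. Existing depth estimates for this distance rely on a spectral gap and grow with the number of nodes. We determine its worst-case decay without any spectral assumption. After $\ell$ non-expansive graph convolutions, the rate is $\ell^{-1/6}$ on connected graphs and $\ell^{-1/4}\log\ell$ on connected graphs of bounded average degree. Our upper and lower bounds match up to absolute constants in the depth, the average degree, the number of classes and the label rate. The upper bound holds simultaneously for all features, widths and weights, so it covers encoders trained on the split. The logarithm comes from symmetric normalization, which makes the degree an extra coordinate and produces a planar random matching problem. For mean aggregation, no graph-independent decay is possible.

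## 1 Introduction

Message passing makes node representations dependent, which complicates the study of generalization in graph neural networks (GNNs). Park et al. (2026) approach this problem through optimal transport. Their bound is driven by a *transport term*: the class-wise Wasserstein distance between training and test embeddings under a random split. They show that the bound tracks the observed generalization gap, and they argue that depth helps by making this term small.

However, their depth estimate says little about large graphs. For non-expansive weights, it is the sum of a degree term and $C_2\rho_\perp^\ell$. Here $1-\rho_\perp$ is the absolute spectral gap, and $C_2$ can be of order $\sqrt N$ for $N$ nodes with unit-norm features. Moreover, the estimate is stated for arbitrary pairs of node sets, and in that generality the gap cannot be removed: the two halves of a long cycle can stay separated for a very long time. This leaves a basic question open. *Does depth alone bring the two sides of a random split together, on every graph, and how fast?*

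We answer this question. For a connected graph of average degree at most $D$, put

$$
\psi_D(\ell)=\Big(\frac{D_*}{\ell}\Big)^{1/4}\ln\frac{e\ell}{D_*^3},\qquad D_*=\min\{D,\ell^{1/3}\}. \tag{1}
$$

Suppose that there are $K$ classes, $m\le N/2$ labeled nodes, and features of unit mean square norm. For $D\ge4$ and $(KN/m)^6\le\ell\le c_0N^2$, where $c_0$ is an absolute constant, we prove that the largest possible expected transport term after $\ell$ non-expansive layers is

$$
\Theta\big(\sqrt{KN/m}\;\psi_D(\ell)\big).
$$

The upper bound allows the network to be chosen after seeing the split. The lower bound is attained by a parameter-free encoder of width $O(\log N)$.

The rate has a geometric explanation. A symmetrically normalized embedding has the form $z_i=\sqrt{d_i}\,h_i$, where $d_i$ is the degree and $h$ varies slowly along a traversal of the graph. The embeddings therefore lie on a cone over a curve. This cone is two-dimensional, which is the critical dimension for random matching and costs a factor $\sqrt{\log\ell}$. Spreading the degrees over many scales costs a second such factor. Both disappear as $D$ approaches $\ell^{1/3}$.

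Three consequences follow. First, trained graph convolutional networks satisfy a margin bound whose graph-dependent factor decreases with depth. Second, the Dirichlet energy of any embedding controls its intra-class concentration. Third, on strongly homophilous regular graphs, concentration sets in before class separation is lost.

## 2 Related work

**Generalization bounds and transport.** Chuang et al. (2021) bound generalization by the $k$-variance of Solomon et al. (2022). Li et al. (2025) apply this approach to graph classification, and Park et al. (2026) to transductive node classification. General estimates for empirical Wasserstein distances give the rate $N^{-1/F}$ in dimension $F>2$ (Fournier and Guillin, 2015), which does not decay when $F$ is of order $\log N$. The planar logarithm is due to Ajtai, Komlós and Tusnády (1984). Our use of Sobolev duality follows the treatments of their theorem by Ambrosio et al. (2019) and Bobkov and Ledoux (2021).

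**Depth in graph neural networks.** Oono and Suzuki (2020) and Cai and Wang (2020) prove exponential oversmoothing at a rate set by the spectral gap, and Chen et al. (2025) identify exact asymptotic rates. Keriven (2022) and Wu et al. (2023) study finite depth in random graph models. The stability bound of Cong et al. (2021) grows with depth, while the Fourier-domain bound of Martirosyan et al. (2026) avoids exponential amplification by the graph operator. To our knowledge, no earlier result makes the transport term decay uniformly over graphs, or gives a matching lower bound.

**Spectral estimates.** Traces of inverse Laplacians are a classical complexity measure for scalar functions on graphs (Johnson and Zhang, 2007; El-Yaniv and Pechyony, 2009). They do not apply directly here, because on an irregular graph a Lipschitz function of a zero-energy embedding can have large energy. Our argument leads to an inverse *square root* instead. Lyons and Oveis Gharan (2018) show that in any connected graph, an $O(\lambda^{1/3})$ fraction of the normalized Laplacian eigenvalues lies in $(0,\lambda]$. Their exponent underlies our $1/6$. We prove a version localized to sets of nodes, using a depth-first traversal as in Herbster et al. (2008).

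## 3 Preliminaries

**Transductive splits.** The nodes $[N]$ carry fixed labels $y_i\in[K]$, and $\mathcal I_c$ is the set of nodes with label $c$. A uniformly random split $\pi$ selects $m\ge1$ training nodes and leaves $u=N-m\ge1$ test nodes. It divides $\mathcal I_c$ into $\mathcal I_{\mathrm{train},c}$ and $\mathcal I_{\mathrm{test},c}$, of sizes $m_c$ and $u_c$.

**Graph convolution.** All graphs are simple, undirected and connected. Let $\tilde A=A+I$ be the adjacency matrix with self-loops added, let $d_i$ be its row sums, and let $\tilde D=\operatorname{diag}(d_i)$. Put $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ and $\operatorname{vol}(U)=\sum_{i\in U}d_i$. The average degree is $\operatorname{vol}([N])/N$.

Given features $X=X^{(0)}\in\mathbb R^{N\times F}$, a graph convolutional network (GCN) computes $X^{(t+1)}=\operatorname{ReLU}(\hat AX^{(t)}W^{(t)})$. At depth $\ell$ we write $B=\prod_{t<\ell}\|W^{(t)}\|_2$. The simple graph convolution (SGC) encoder is $X^{(\ell)}=\hat A^\ell X$, for which we set $B=1$. The feature scale is $\sigma(X)=\|X\|_F/\sqrt N$.

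**Wasserstein distance.** We use the Euclidean $1$-Wasserstein distance in its dual form, $\mathcal W(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants only.

## 4 Gap-free bounds on the transport term

We first bound the transport term of an arbitrary embedding by its energy. We then specialize to GNN encoders and show that the resulting depth law is sharp.

### 4.1 Setup

Let $Z$ be an embedding with rows $z_i$, in any dimension, and let $\mu^Z_U$ be the empirical distribution of $(z_i)_{i\in U}$. The transport term is

$$
\mathcal T_\pi(Z)=\sum_{c=1}^K\frac{m_c}{m}\,\mathcal W\big(\mu^Z_{\mathcal I_{\mathrm{train},c}},\mu^Z_{\mathcal I_{\mathrm{test},c}}\big),
$$

where classes with $m_cu_c=0$ are omitted. The intra-class concentration $\mathcal W_C$ of Park et al. is $\mathbb E_\pi\mathcal T_\pi(Z)/K$.

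Let $L=I-\hat A^2$, so that $0\preceq L\preceq I$. The symmetric matrix $w=\tilde A\tilde D^{-1}\tilde A$ is nonnegative and has row sums $d_i$. With $h_i=z_i/\sqrt{d_i}$, the *energy* of $Z$ is

$$
\mathcal E(Z)=\operatorname{tr}(Z^\top LZ)=\frac12\sum_{i,i'}w_{ii'}\|h_i-h_{i'}\|^2. \tag{2}
$$

It is at most twice the usual Dirichlet energy $\operatorname{tr}(Z^\top(I-\hat A)Z)$. For real $\ell\ge1$, define

$$
\|Z\|_\ell^2=\frac{\|Z\|_F^2+\ell\,\mathcal E(Z)}{N},\qquad \Xi_\ell(\pi)=\sup_{\|Z\|_\ell\le1}\mathcal T_\pi(Z).
$$

The supremum runs over all dimensions and is taken after the split is drawn. Finally, divide the nodes into degree bands $V_j=\{i:2^j\le d_i<2^{j+1}\}$ and put

$$
H=\hat A^4(I+\ell L)^{-1/2},\qquad \kappa_\ell=\sum_j\Big(\frac1N\sum_{i\in V_j}H_{ii}\Big)^{1/2}.
$$

The number $\kappa_\ell$ can be computed from the graph alone.

### 4.2 Main theorem

**Theorem 1 (Energy bound).** *For every connected graph of average degree at most $D\le\infty$, every labeling and every $\ell\ge1$,*

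$$
\mathbb E_\pi\,\Xi_\ell(\pi)\ \le\ \frac{4N}{\sqrt{mu}}\big(\sqrt K\,\kappa_\ell+\ell^{-1/2}\big)\ \lesssim\ N\sqrt{\frac K{mu}}\Big(\psi_D(\ell)+\sqrt{\frac{\ln N}N}\Big).
$$

*If $\ell\le N^2$, the term $\sqrt{\ln N/N}$ can be dropped.*

The proof is in Appendices A.1 and A.2. The first inequality adapts to the graph, and the second is its worst case. Taking $D=\infty$ gives $\psi_\infty(\ell)=\ell^{-1/6}$ with no condition on the degrees.

The theorem makes no reference to an architecture. For a fixed embedding with relative energy $r=\mathcal E(Z)/\|Z\|_F^2>0$, the choice $\ell=1/r$ gives the scale-free estimate

$$
\frac{\mathbb E_\pi\mathcal T_\pi(Z)}{\sigma(Z)}\lesssim N\sqrt{\frac K{mu}}\Big(r^{1/6}+\sqrt{\frac{\ln N}N}\Big).
$$

Thus a measure of oversmoothing that ignores the labels already controls intra-class concentration for every labeling.

### 4.3 Depth-dependent specialization to GNNs

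**Proposition 1 (Depth bound).** *Every GCN or SGC encoder of depth $\ell$ satisfies $\|X^{(\ell)}\|_\ell\le B\sigma(X)$. Consequently, for every split,*

$$
\mathcal T_\pi(X^{(\ell)})\le B\,\sigma(X)\,\Xi_\ell(\pi).
$$

The proof, in Appendix A.3, combines the energy monotonicity of Cai and Wang (2020) with a telescoping sum. Because $\Xi_\ell$ is a supremum, the proposition applies both to the split used for training and to an independent split.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $4\le D\le\infty$ and $m\le N/2$, and let $\ell$ be an integer with $(KN/m)^6\le\ell\le c_0N^2$. Then there are a connected $N$-node graph of average degree at most $D$, labels in $[K]$, and nonzero, nonnegative features $X$ of dimension $O(\log N)$ such that*

$$
\mathbb E_\pi\mathcal T_\pi(\hat A^\ell X)\gtrsim\sqrt{\frac{KN}m}\;\psi_D(\ell)\,\sigma(X).
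$$

The proof is in Appendices A.4 and A.5. In this range $N/\sqrt{mu}\asymp\sqrt{N/m}$, so the two theorems match. Since $X$ is nonnegative, $\hat A^\ell X$ is also the output of a GCN with identity weights. In the worst case, therefore, nonlinearity, unbounded width and training on the split together cost only a constant factor over SGC.

We next turn to generalization. For a classifier $f=(f_1,\dots,f_K)$, let $\rho_f(z,c)=f_c(z)-\max_{c'\ne c}f_{c'}(z)$ be its margin. Let $R_u$ be the fraction of test nodes with margin at most $0$, and let $R_{m,\gamma}$ be the fraction of training nodes with margin at most $\gamma$. Let $M$ be such that each $\rho_f(\cdot,c)$ is $M$-Lipschitz on the embeddings of class $c$. The quantity $\max_cM_c$ of Park et al. is one valid choice.

**Corollary 1 (Trained encoders).** *Fix $\ell$ and $t>0$. With probability at least $1-2e^{-t}$, simultaneously for all features, all depth-$\ell$ GCN or SGC encoders, all classifiers and all $\gamma>0$,*

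$$
R_u-R_{m,\gamma}\le\frac{CMB\sigma(X)}\gamma\left[N\sqrt{\frac K{mu}}\Big(\psi_D(\ell)+\sqrt{\frac{\ln N}N}\Big)+\frac{N^{3/2}\sqrt t}{mu}\right]+\sum_c\Big|\frac{u_c}u-\frac{m_c}m\Big|.
$$

The concentration step of Park et al. holds the encoder fixed, so we prove the corollary directly in Appendix A.6.

**Revisiting the concentration–separation trade-off.** An estimate for arbitrary node sets treats intra-class and inter-class distances alike. Theorem 1 distinguishes them, because only the former involve a random split.

For example, take a regular graph with two classes of equal size, encoded by $y\in\{\pm1\}^N$. Let $\eta$ be the fraction of nonzero entries of $\tilde A$ that join different classes. Since $(1-a^\ell)^2\le2\ell(1-a)$ on $[-1,1]$, we have

$$
\|(I-\hat A^\ell)y\|^2\le2\ell\,y^\top(I-\hat A)y=4\ell\eta N.
$$

The Wasserstein distance dominates the distance between means. Hence $Z=\hat A^\ell X$ satisfies

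$$
\mathcal W(\mu^Z_{\mathcal I_1},\mu^Z_{\mathcal I_2})\ge\tfrac2N\|y^\top X\|-4\sigma(X)\sqrt{\ell\eta}.
$$

If the input class means are at distance of order $\sigma(X)$, separation of that order persists up to a depth of order $1/\eta$. At that depth and a constant label rate, the expected transport term is already $O(\eta^{1/6})\,\sigma(X)$.

## 5 Comparison with reported depth curves

We ran no new experiments. The table lists the local exponents $\log_2(\mathcal W_C(\ell)/\mathcal W_C(2\ell))$, computed from the SGC values plotted by Park et al.

| Dataset | $4\to8$ | $8\to16$ | $16\to32$ |
|---|---|---|---|
| Cora | 0.53 | 0.49 | 0.40 |
| CiteSeer | 0.24 | 0.18 | 0.14 |
| Roman-empire | 0.20 | 0.24 | 0.28 |
| Amazon-ratings | 0.23 | 0.25 | 0.29 |

Under pure exponential decay, each entry would be twice the previous one. The entries instead vary slowly, which suggests that power laws are the relevant description at these depths. The table motivates our question. It does not test the theorems, which concern worst-case connected graphs.

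## 6 Beyond symmetric normalization

The universal rate does not follow from neighborhood averaging alone.

**Proposition 2 (Mean aggregation).** *For every integer $\ell\ge1$, there are a connected graph with one class and features with $\max_i\|X_{i\cdot}\|\le1$ such that $\mathcal T_\pi((\tilde D^{-1}\tilde A)^\ell X)\ge1/18$ for every split.*

The construction, in Appendix A.7, places many low-degree nodes between slowly mixing cliques. Mean aggregation keeps these nodes apart, whereas symmetric normalization scales them down.

## 7 Conclusion

We determined the worst-case depth dependence of the class-wise transport term. It decays on every connected graph, at a polynomial rate governed by the average degree. The same rate holds for parameter-free and for trained encoders.

**Limitations.** Corollary 1 contains the factor $MB/\gamma$, which can grow with depth during training. Theorem 2 concerns the transport term rather than the test error of a particular learner. Its features have unequal row norms, and we do not determine the sharp rate when every row has unit norm. Proposition 1 excludes biases, residual connections and attention, although Theorem 1 applies to such models through their energy.

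## Appendix A. Proofs

### A.1 Proof of the graph-dependent bound in Theorem 1

For $\xi\in\mathbb R^N$, define

$$
\Psi(\xi)=\sup\sum_i\xi_if_{y_i}(z_i),
$$

where the supremum is over $\|Z\|_\ell\le1$ and over $1$-Lipschitz functions $f_1,\dots,f_K$ that vanish at the origin.

**Lemma 1.** *Let $\xi$ be a random vector with $\mathbb E\langle\xi,a\rangle^2\le\beta^2\|a\|^2$ for every $a$ supported on a single class. Then $\mathbb E\Psi(\xi)\le2\beta N(\sqrt K\kappa_\ell+\ell^{-1/2})$.*

*Proof.* Fix admissible $Z$ and $f_c$, and let $S=I+\ell L$. We treat the degree as a continuous coordinate by defining paths $g^c:\mathbb R\to\mathbb R^N$,

$$
g^c_i(t)=\sqrt{d_i}\;2^{-t/2}f_c(2^{t/2}h_i).
$$

At $t_i=\log_2d_i$ we have $g_i^c(t_i)=f_c(z_i)$. The map $h\mapsto2^{-t/2}f_c(2^{t/2}h)$ is $1$-Lipschitz and vanishes at $0$. By (2), $g^c(t)^\top Sg^c(t)\le N$ for all $t$. Each $g_i^c$ is Lipschitz, with $|\dot g^c_i|\le(\ln2)\|z_i\|$ almost everywhere.

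Let $\mathcal H_j$ be the Hilbert space of $H^1$ paths $[j,j+1]\to\mathbb R^N$ with norm

$$
\|g\|_{\mathcal H_j}^2=\int_j^{j+1}\big(g^\top Sg+\|\dot g\|^2\big)\,dt.
$$

We have shown that $\|g^c\|^2_{\mathcal H_j}\le2N$.

For a scalar $H^1$ function $\theta$ on a unit interval and for $a\ge1$,

$$
a\,\theta(t)^2\le a\int\theta^2+2a\int|\theta\dot\theta|\le2\int(a^2\theta^2+\dot\theta^2).
$$

Applying this in an eigenbasis of $S$ gives $\|S^{1/4}g(t)\|^2\le2\|g\|^2_{\mathcal H_j}$. For $i\in V_j$, consider the functional $\Lambda_ig=(\hat A^2g(t_i))_i$ on $\mathcal H_j$. Its dual norm satisfies

$$
\|\Lambda_i\|_*^2\le2\|S^{-1/4}\hat A^2e_i\|^2=2H_{ii}.
$$

These functionals approximate the values that we need. Indeed,

$$
f_c(z_i)-\Lambda_ig^c=\sum_{i'}\frac{w_{ii'}}{d_i}\Big(f_c(\sqrt{d_i}h_i)-f_c(\sqrt{d_i}h_{i'})\Big).
$$

By Jensen's inequality, the square of this error is at most $\sum_{i'}w_{ii'}\|h_i-h_{i'}\|^2$. The squared errors therefore sum to at most $2\mathcal E(Z)\le2N/\ell$. It follows that

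$$
\Psi(\xi)\le\|\xi\|\sqrt{2N/\ell}+\sqrt{2N}\sum_{j,c}\Big\|\sum_{i\in V_j\cap\mathcal I_c}\xi_i\Lambda_i\Big\|_*.
$$

The right side no longer involves $Z$ or $f_c$. The hypothesis gives $\mathbb E\|\xi\|\le\beta\sqrt N$. Applied coordinatewise in an orthonormal basis, it also bounds the mean square of each dual norm by $2\beta^2\sum_{i\in V_j\cap\mathcal I_c}H_{ii}$. Cauchy–Schwarz over $c$ completes the proof. ∎

Now set $\xi_i=1/m$ on $\mathcal I_{\mathrm{train},c}$ and $\xi_i=-m_c/(mu_c)$ on $\mathcal I_{\mathrm{test},c}$, with $\xi=0$ on omitted classes. The entries sum to zero on each class, so $\Xi_\ell(\pi)=\Psi(\xi)$.

Let $N_c=|\mathcal I_c|$, and condition on $m_c$ with $m_cu_c>0$. The restriction of $\xi$ to $\mathcal I_c$ is exchangeable, sums to zero, and has squared norm $m_cN_c/(m^2u_c)$. Its covariance thus has operator norm

$$
\frac{m_cN_c}{m^2u_c(N_c-1)}\le\frac{4m_c}{m^2(u_c+1)}.
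$$

By Vandermonde's identity,

$$
\mathbb E\frac{m_c}{u_c+1}=\binom Nu^{-1}\sum_{a\ge0}\binom{N_c}{a+1}\binom{N-N_c}{u-a}\le\frac m{u+1}.
$$

Lemma 1 applies with $\beta=2/\sqrt{mu}$ and gives the first inequality of Theorem 1. ∎

### A.2 Proof of the universal bound in Theorem 1

Let $(\lambda_a,x_a)$ be orthonormal eigenpairs of $L$. By (2) and connectivity, the kernel of $L$ is spanned by $(\sqrt{d_i})_i$. Write $x|_U$ for the restriction of $x$ to $U$.

**Lemma 2.** *For every nonempty $U\subseteq[N]$ and every $\lambda>0$,*

$$
\sum_{0<\lambda_a\le\lambda}\|x_a|_U\|^2\le9\sqrt{\lambda N\operatorname{vol}(U)}.
$$

*Proof.* Form a bipartite graph on two copies of $[N]$, joining the left node $i$ to the right node $i'$ when $\tilde A_{ii'}=1$. The self-loops make it connected. Given $x\in\mathbb R^N$, place the values $h=\tilde D^{-1/2}x$ on the left and $\bar h=\tilde D^{-1}\tilde Ah$ on the right. Expanding the square gives

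$$
\sum_{i,i'}\tilde A_{ii'}(h_i-\bar h_{i'})^2=\|x\|^2-\|\hat Ax\|^2=x^\top Lx.
$$

Fix a depth-first traversal of a spanning tree, with times $t=0,\dots,4N-2$. Let $\theta_t$ be the value seen at time $t$, which is linear in $x$. Every edge is used at most twice, so

$$
\sum_t(\theta_t-\theta_{t-1})^2\le2x^\top Lx. \tag{3}
$$

Give time $t$ the mass $\omega_t=d_i$ if it is the first visit to a left node $i\in U$, and $\omega_t=0$ otherwise. Then $\|x|_U\|^2=\sum_t\omega_t\theta_t^2$.

Fix an integer $r\ge1$. Starting from $0$, lay out consecutive left-closed, right-open intervals of lengths $\omega_t/\operatorname{vol}(U)+1/(4N)$. Their total length is less than $2$. Mark time $t$ if its interval contains a multiple of $2/r$. At most $r$ times are marked, including time $0$.

The intervals of a maximal run $I$ of unmarked times have total length at most $2/r$. By the AM–GM inequality,

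$$
|I|\sum_{t\in I}\omega_t\le\frac{4N\operatorname{vol}(U)}{r^2}.
$$

Suppose that $\theta$ vanishes at the marked times. Then $\theta_t^2\le|I|\sum_{t'\in I}(\theta_{t'}-\theta_{t'-1})^2$ for $t\in I$, and (3) gives

$$
\|x|_U\|^2\le\frac{8N\operatorname{vol}(U)}{r^2}\,x^\top Lx. \tag{4}
$$

If instead $x\perp\ker L$, then $\min h\le0\le\max h$. In that case (3) gives $h_i^2\le8Nx^\top Lx$ for all $i$, so (4) holds with $r=1$ and no vanishing condition.

Consider the quadratic form $\|x|_U\|^2$ on $\operatorname{span}\{x_a:0<\lambda_a\le\lambda\}$, and let $1\ge s_1\ge s_2\ge\cdots$ be its eigenvalues. Put $b^2=8N\operatorname{vol}(U)\lambda$. We have $s_1\le b^2$, and the min–max principle gives $s_{r+1}\le b^2/r^2$. The trace of the form is therefore at most

$$
\min(1,b^2)+\sum_{r\ge1}\min(1,b^2/r^2)\le b+2b.
$$

Since $3\sqrt8<9$, the lemma follows. ∎

Let $\nu_U$ be the measure that places mass $(1-\lambda_a)^2\|x_a|_U\|^2/N$ at each $\lambda_a>0$. Then

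$$
\frac1N\sum_{i\in U}H_{ii}=\frac{\operatorname{vol}(U)}{N\operatorname{vol}([N])}+\tau(U),\qquad \tau(U)=\int\frac{d\nu_U(\lambda)}{\sqrt{1+\ell\lambda}}.
$$

There are at most $\log_2N$ nonempty bands. By Cauchy–Schwarz,

$$
\kappa_\ell\le\sqrt{(\log_2N)/N}+\sum_j\sqrt{\tau(V_j)}.
$$

Suppose that $\operatorname{vol}(U)\le vN$ and that all degrees in $U$ are at least $\Delta$. The total mass of $\nu_U$ is at most

$$
\frac1N\sum_{i\in U}(\hat A^2)_{ii}=\frac1N\sum_{i\in U}\sum_{i'}\frac{\tilde A_{ii'}}{d_id_{i'}}\le\frac1\Delta.
$$

With Lemma 2, this gives $\nu_U((0,\lambda])\le\min\{9\sqrt{v\lambda},1/\Delta\}$. Since $(1+\ell\lambda)^{-1/2}$ is decreasing,

$$
\tau(U)\le\int_0^{1/(81v\Delta^2)}\frac{9\sqrt v\,d\lambda}{2\sqrt{\lambda(1+\ell\lambda)}}=9\sqrt{\frac v\ell}\,\operatorname{arsinh}\frac{\sqrt{\ell/v}}{9\Delta}\le\frac1\Delta. \tag{5}
$$

Put $k=\sqrt{\ell/D_*}$. Then $k\ge D_*$ and $\psi_D(\ell)\asymp k^{-1/2}\ln(ek/D_*)$. We sum over three ranges of bands.

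- **$2^j<D_*$.** Take $v=2^{j+1}$ and $\Delta=2^j$ in (5). This gives $\sqrt{\tau(V_j)}\lesssim(2^j/\ell)^{1/4}\sqrt{\ln(e\ell/8^j)}$. Summing downward from $D_*$, the geometric factor dominates, and the total is $O(\psi_D(\ell))$.
- **$D_*\le2^j<k$.** This range is empty unless $D_*=D$. Apply (5) to the union of its bands, with $v=\Delta=D$. Since $\tau$ is additive, $\sum_j\tau(V_j)\lesssim k^{-1}\ln(ek/D)$. There are at most $1+\log_2(k/D)$ such bands, so Cauchy–Schwarz gives $O(\psi_D(\ell))$.
- **$2^j\ge k$.** Here $\sqrt{\tau(V_j)}\le2^{-j/2}$, and the total is $O(k^{-1/2})$.

Thus $\kappa_\ell\lesssim\psi_D(\ell)+\sqrt{\ln N/N}$.

Finally, $\ln(e\ell)\le(1+3\ln D_*)\ln(e\ell/D_*^3)$, so $\psi_D(\ell)\gtrsim\ell^{-1/4}\ln(e\ell)$. This absorbs $\ell^{-1/2}$. It also absorbs $\sqrt{\ln N/N}$ when $N\ge\sqrt\ell$. ∎

### A.3 Proof of the depth bound

The case $B=0$ is trivial. Otherwise, by positive homogeneity, we may assume that every weight matrix has norm $1$. The row map $z\mapsto\operatorname{ReLU}(zW^{(t)})$ is then $1$-Lipschitz and positively homogeneous. By (2), it increases neither the energy nor the Frobenius norm. Multiplication by $\hat A$ does not increase the energy, and $\|\hat AZ\|_F^2=\|Z\|_F^2-\mathcal E(Z)$. Hence

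$$
\mathcal E(X^{(t+1)})\le\mathcal E(X^{(t)}),\qquad\|X^{(t+1)}\|_F^2\le\|X^{(t)}\|_F^2-\mathcal E(X^{(t)}).
$$

Summing over $t<\ell$ gives $\|X^{(\ell)}\|_F^2+\ell\,\mathcal E(X^{(\ell)})\le\|X\|_F^2$. For SGC, the row map is the identity. The second claim follows from the homogeneity of $\mathcal T_\pi$. ∎

### A.4 A planar matching lemma

Let $G_Q=\{1/Q,2/Q,\dots,1\}^2$. For $a\in\mathbb R^{G_Q}$, let $\|a\|_{\mathrm{BL}}$ be the maximum of $\sum_pa_p\theta(p)$ over $1$-Lipschitz $\theta:G_Q\to[-1,1]$.

The next lemma is a grid form of the Ajtai–Komlós–Tusnády lower bound. We include a proof, which is a dual version of the truncation argument of Ambrosio et al. (2019).

**Lemma 3.** *For $Q\ge4$ and independent uniform signs $(\epsilon_p)_{p\in G_Q}$, we have $\mathbb E\|\epsilon\|_{\mathrm{BL}}\gtrsim Q\sqrt{\ln Q}$.*

*Proof.* Identify the plane with $\mathbb C$. We use the following standard facts (Astala et al., 2009, Chapter 4). The Cauchy transform $\mathcal C$ is convolution with a constant multiple of $1/z$. For $\Phi\in C_c^\infty(\mathbb C)$, it satisfies $\mathcal C\bar\partial\Phi=\Phi$ and $\mathcal C\partial\Phi=\mathcal S\Phi$. Here $\mathcal S$ is the Beurling transform, which obeys $\operatorname{area}\{|\mathcal S\Phi|>t\}\le C\|\Phi\|_1/t$.

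Let $\nu=\sum_p\epsilon_p(\delta_p-\delta_{-3})$, and let $T$ be the optimal cost of transporting $\nu^+$ to $\nu^-$. A $1$-Lipschitz function that vanishes at $-3$ is bounded by $5$ on the unit square, so $T\le5\|\epsilon\|_{\mathrm{BL}}$.

Sending an optimal plan along straight segments gives a vector measure with divergence $\nu$ and total variation at most $T$. Convolve it with a smooth radial probability density supported in a small disc, and view the result as a complex function $\Phi$. Then $\|\Phi\|_1\le T$, and $\partial\Phi+\bar\partial\bar\Phi$ is the mollification of $\nu$.

The Cauchy transform of this mollification is $\mathcal S\Phi+\bar\Phi$. By the mean value property, outside small discs around the atoms it equals a fixed constant times

$$
Y(z)=\sum_p\epsilon_p\Big(\frac1{z-p}-\frac1{z+3}\Big).
$$

Shrinking the discs gives $\operatorname{area}\{|Y|>t\}\lesssim T/t$ for every $t>0$.

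For $z\in[0,1]^2\setminus G_Q$ we have $|z+3|\ge2|z-p|$, and so

$$
\mathbb E|Y(z)|^2\ge\frac14\sum_p|z-p|^{-2}\gtrsim Q^2\ln Q.
$$

Also $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. By the Paley–Zygmund inequality, there is $t\asymp Q\sqrt{\ln Q}$ with $\Pr(|Y(z)|>t)\ge1/12$ for all such $z$. Integrating over the square gives $1/12\lesssim\mathbb ET/t$. ∎

### A.5 Proof of the lower bound

We build a graph whose embedding contains many well-separated planar grids. One axis of each grid is the position along a path, and the other is the degree.

**Parameters.** The assumptions give $\ell\ge64$, so $D_0:=\lfloor D_*\rfloor\ge4$. Put $k=\sqrt{\ell/D_*}$. Then $k\ge D_*$ and $\sqrt k\ge\ell^{1/6}\ge KN/m$. Define

$$
J=1+\Big\lfloor\tfrac1{10}\log_4\frac k{D_*}\Big\rfloor,\quad Q=4^J,\quad q=\Big\lceil\frac{4^5k}{JKQ^4}\Big\rceil,\quad s=JKqQ^3,\quad n=3Qs.
$$

Since $Q\le4(k/D_*)^{1/10}$, we have $JQ^4\le Q^5\le4^5\sqrt k$ and $Q^3\le64k/D_*$. It follows that

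$$
q\ge N/m,\qquad 4^5k\le Qs\le2\cdot4^5k,\qquad s\ge16D_0Q^2,\qquad\psi_D(\ell)\asymp J/\sqrt n. \tag{6}
$$

For $j\in[J]$, let $\Delta_j=4^jD_0Q$ and $q_j=4^{J-j}q$. Then $q_j\Delta_j=qD_0Q^2$.

**The graph.** A *gadget* consists of $s$ base nodes and, for each $(j,r,c)\in[J]\times[Q]\times[K]$, of $q_j$ *hubs* with label $c$. Each such hub is joined to $\Delta_j(1+r/Q)-2$ base nodes. This number is an integer, and it is at most $s$ by (6). Every node of the gadget is also joined to one outside node, its *root*.

Counting the root and the self-loop, the hub has degree $\Delta_j(1+r/Q)$. There are at most $s$ hubs, and their total volume lies in $[sD_0,2sD_0]$. Hence a gadget has at most $2s$ nodes, degrees at most $3s$, and volume in $[sD_0,5sD_0]$.

An *arm* is a path $o_1,\dots,o_n$ attached to a center $o_0$, with a gadget $\Gamma_a$ rooted at $o_{as}$ for each $a\in[3Q]$. It has at most $3n$ nodes and volume at most $7nD_0$.

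Let $P=\lfloor N/(60n)\rfloor$. Since $n\lesssim\sqrt\ell$, a small enough $c_0$ ensures $P\ge1$, and so $P\asymp N/n$. Attach $2P$ identical arms, indexed by $b=\pm1,\dots,\pm P$, to a common center. Put the remaining nodes on one further path attached to the center, and give all non-hubs the label $1$. The total volume is at most $3N+2P+14PnD_0\le ND_0$, so the average degree is at most $D$.

**A slow eigenfunction.** Consider functions on one arm, extended by $0$ at $o_0$. Let $\lambda$ be the minimum of $\sum_{\text{edges }ii'}(\varphi(i)-\varphi(i'))^2/\sum_id_i\varphi(i)^2$. Choose a minimizer $\varphi\ge0$ with $\max\varphi=1$. At every node of the arm,

$$
\sum_{i'\sim i}(\varphi(i)-\varphi(i'))=\lambda d_i\varphi(i). \tag{7}
$$

The test function equal to $t/n$ on $o_t$ and on its gadget has numerator $1/n$ and denominator at least $\frac49QsD_0$. In the other direction, Cauchy–Schwarz along a path from $o_0$ to a maximizer of $\varphi$ gives $1\le(n+1)\lambda\cdot7nD_0$. Therefore

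$$
\frac1{14n^2D_0}\le\lambda\le\frac7{n^2D_0}\le\frac1{2\ell}.
$$

Apply (7) at a minimizer and at a maximizer of $\varphi$ within $\Gamma_a$. Every gadget node is adjacent to the root, so

$$
0\le\varphi(i)-\varphi(o_{as})\le3s\lambda\le1/n\qquad(i\in\Gamma_a). \tag{8}
$$

Summing (7) over the nodes beyond the edge $o_{t-1}o_t$ gives

$$
\varphi(o_t)-\varphi(o_{t-1})=\lambda\sum_{i\text{ beyond}}d_i\varphi(i).
$$

So $\varphi$ is nondecreasing and concave along the path. By (8), $\varphi(o_n)\ge1/2$, and hence $\varphi(o_t)\ge t/(2n)$.

For $t\le2n/3$, the last $Q$ gadgets lie beyond the edge, and $\varphi\ge1/3$ on them. The increment is then at least $\lambda QsD_0/3\ge1/(126n)$. Using (8) and $s\ge252$, for $i\in\Gamma_a$ and $i'\in\Gamma_{a'}$ with $Q<a,a'\le2Q$ we obtain

$$
\varphi(i)\ge\frac16,\qquad|\varphi(i)-\varphi(i')|\ge\frac{|a-a'|}{756\,Q}. \tag{9}
$$

**The features.** Choose unit vectors $v_1,\dots,v_P$ in dimension $O(\log N)$ with pairwise inner products in $[-\frac12,\frac12]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Set $v_{-b}=-v_b$, so that all $2P$ vectors are at mutual distance at least $1$.

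Let the $i$-th row of $X$ be $\sqrt{d_i}\,(1,\varphi(i)v_b)$ on arm $b$, and $\sqrt{d_i}\,(1,0)$ off the arms. Then $\sigma(X)^2\le2D_0$. The first column is fixed by $\hat A$. The other columns are multiplied by $1-\lambda$, by (7) and because opposite arms cancel at the center. On arm $b$, the rows of $Z=\hat A^\ell X$ are therefore exactly

$$
z_i=\sqrt{d_i}\,\big(1,\alpha\varphi(i)v_b\big),\qquad\alpha=(1-\lambda)^\ell\in[\tfrac12,1].
$$

**The grids.** The *patch* $(b,j)$ consists of the hubs with index $j$ in the gadgets $\Gamma_{Q+1},\dots,\Gamma_{2Q}$ of arm $b$. A hub $i\in\Gamma_a$ with parameter $r$ has the *site* $p(i)=((a-Q)/Q,\,r/Q)\in G_Q$. We claim that

$$
\|z_i-z_{i'}\|\gtrsim
\begin{cases}
\sqrt{\Delta_j}\,\|p(i)-p(i')\|&\text{within one patch }(b,j),\\
\sqrt{\Delta_j}+\sqrt{\Delta_{j'}}&\text{for distinct patches }(b,j),(b',j').
\end{cases} \tag{10}
$$

Within a patch, the first coordinate gives $\|z_i-z_{i'}\|\ge|\sqrt{d_i}-\sqrt{d_{i'}}|\ge\sqrt{\Delta_j}\,|r-r'|/(3Q)$. The triangle inequality gives $\alpha\sqrt{d_i}\,|\varphi(i)-\varphi(i')|\le2\|z_i-z_{i'}\|$, and (9) then controls $|a-a'|$.

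For distinct patches with $j<j'$, we have $d_i\le\Delta_{j'}/2$ and $d_{i'}\ge\Delta_{j'}$, so the first coordinate suffices. If $j=j'$ and $b\ne b'$, use $\|xv_b-x'v_{b'}\|^2\ge xx'\|v_b-v_{b'}\|^2$ with $x,x'\ge\sqrt{\Delta_j}/12$. This proves (10).

Take any $1$-Lipschitz functions $\theta_{b,j}:G_Q\to[-1,1]$ for $b>0$, and put $\theta_{b,j}=0$ for $b<0$. By (10), the assignment

$$
z_i\mapsto\sqrt{\Delta_j}\,\theta_{b,j}(p(i))\qquad(i\text{ in patch }(b,j)) \tag{11}
$$

is well defined and $C$-Lipschitz. By McShane's theorem, it extends to the whole space with the same constant.

**The random split.** Pair each hub $i$ of a patch with $b>0$ with its copy $\bar i$ in arm $-b$. Let $\chi_i=\mathbf 1\{i\text{ is training}\}-\mathbf 1\{\bar i\text{ is training}\}$. Exchanging the members of any collection of pairs preserves the law of the split and all the counts $m_c,u_c$.

Let $\pi^*$ be the split obtained by exchanging all pairs. Let $\xi$ and $\xi^*$ be the vectors of Appendix A.1 for $\pi$ and $\pi^*$. On a class that is not omitted, $\xi-\xi^*$ equals $\chi_i(1+m_c/u_c)/m$ at $i$, its negative at $\bar i$, and zero at unpaired nodes. On an omitted class, every $\chi_i$ is zero. Testing $\xi-\xi^*$ against (11), separately in each class, gives

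$$
\mathcal T_\pi(Z)+\mathcal T_{\pi^*}(Z)\gtrsim\frac1m\sum_{c\in[K]}\sum_{b>0}\sum_{j\in[J]}\sqrt{\Delta_j}\,\|Y^{c,b,j}\|_{\mathrm{BL}}. \tag{12}
$$

Here $Y_p^{c,b,j}$ is the sum of $\chi_i$ over the $q_j$ hubs with label $c$ at site $p$ of patch $(b,j)$.

Fix $(c,b,j)$ and put $\zeta=q_jm/N$, which is at least $1$ by (6). The law of $(\chi_i)$ is invariant under sign changes. Moreover,

$$
\mathbb E\chi_i^2=\frac{2mu}{N(N-1)}\in\Big[\frac mN,\frac{2m}N\Big],\qquad\mathbb E\chi_i^2\chi_{i'}^2\le4\Big(\frac mN\Big)^2\quad(i\ne i').
$$

Hence $\mathbb EY_p^2\ge\zeta$ and $\mathbb EY_p^4\le2\zeta+12\zeta^2\le14\zeta^2$. Hölder's inequality gives $\mathbb E|Y_p|\ge\sqrt{\zeta/14}$, and this mean does not depend on $p$. By sign symmetry, Jensen's inequality and Lemma 3,

$$
\mathbb E\|Y\|_{\mathrm{BL}}=\mathbb E\big\|(\epsilon_p|Y_p|)_p\big\|_{\mathrm{BL}}\ge\mathbb E|Y_p|\cdot\mathbb E\|\epsilon\|_{\mathrm{BL}}\gtrsim\sqrt{\frac{q_jm}N}\;Q\sqrt J.
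$$

Substitute this into (12). Using $q_j\Delta_j=qD_0Q^2$, $JKqQ^4=n/3$ and $P\asymp N/n$, we get

$$
\mathbb E\mathcal T_\pi(Z)\gtrsim\frac{KPJ}m\sqrt{\frac{JqQ^4D_0m}N}\asymp\sqrt{\frac{KN}m}\,\frac J{\sqrt n}\,\sqrt{D_0}\gtrsim\sqrt{\frac{KN}m}\;\psi_D(\ell)\,\sigma(X).
$$

Finally, replace $X$ by $X'=[X^+,X^-]$, formed from its positive and negative parts. Then $\sigma(X')=\sigma(X)$, and $Z$ is the image of $\hat A^\ell X'$ under a $\sqrt2$-Lipschitz row map. The lower bound therefore holds for the nonnegative features $X'$. ∎

### A.6 Proof of the bound for trained encoders

Set $\xi_i=1/u$ on test nodes and $\xi_i=-1/m$ on training nodes. This vector is exchangeable and sums to zero, so its covariance has norm $N/((N-1)mu)\le4/(mu)$. Lemma 1 and Appendix A.2 bound $\mathbb E\Psi(\xi)$ by the right side of Theorem 1.

We use Theorem 3.1 of Adamczak et al. (2016), a consequence of Talagrand's inequality for permutations. It states that a convex $b$-Lipschitz function of a uniformly permuted vector in $[0,1]^N$ deviates from its mean by more than $Cb\sqrt t$ with probability at most $2e^{-t}$.

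The function $\Psi$ is a supremum of linear forms of norm at most $\sqrt N$. As a function of the training indicator, $\Psi(\xi)$ is thus convex and $N^{3/2}/(mu)$-Lipschitz. With probability at least $1-2e^{-t}$, it is at most a constant times the bracket in Corollary 1.

Now take any encoder, classifier and $\gamma$, and let $Z=X^{(\ell)}$. On the embeddings of class $c$, the ramp loss $\min\{1,(1-\rho_f(\cdot,c)/\gamma)_+\}$ is $(M/\gamma)$-Lipschitz. Extend it to a $[0,1]$-valued function $\theta_c$ on the whole space with the same constant. Then

$$
R_u-R_{m,\gamma}\le\sum_i\xi_i\theta_{y_i}(z_i)\le\frac M\gamma\|Z\|_\ell\,\Psi(\xi)+\sum_c\theta_c(0)\Big(\frac{u_c}u-\frac{m_c}m\Big).
$$

Proposition 1 completes the proof. ∎

### A.7 Proof of the mean aggregation example

Let $n=8\ell$, and take $n$ disjoint cliques with $n-1$ nodes each. For each pair $\{a,b\}$ of cliques, add a *connector* adjacent to one node of each, using every clique node exactly once. Connectors make up one third of the nodes. Give the nodes of clique $a$ the feature $e_a\in\mathbb R^n$, and give connectors the feature $0$.

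Coordinate $a$ of a node's embedding is the probability that the walk with transition matrix $\tilde D^{-1}\tilde A$, started at that node, is in clique $a$ at time $\ell$. From a clique node, the walk leaves the clique with probability $1/n$ per step. Coordinates $a$ and $b$ of the connector $\{a,b\}$ are therefore at least $\frac13(1-\ell/n)=7/24$.

Any other node must exit a clique before it can reach at least one of the cliques $a$ and $b$. Its corresponding coordinate is thus at most $\ell/n=1/8$. So every connector is at distance at least $1/6$ from every other node.

In any split, connectors carry at least one third of the training measure or of the test measure. All of this mass must move a distance of at least $1/6$, which gives $\mathcal T_\pi\ge1/18$. ∎
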